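\documentclass{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hQ}{{\hat{\mathbb{Q}}}}
\newcommand{\md}{\mathop{}\!\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\TV}[2]{\mathrm{TV}\bigl(#1,#2\bigr)}
\newcommand{\pf}{\pi^{\mathrm f}}
\newcommand{\pa}{\pi^{\mathrm a}}
\newcommand{\hpa}{\hat\pi^{\mathrm a}}

\title{An Endpoint-Matching Proof of the One-Step Error Bound\\
for Ensemble Controlled-Flow Filtering}
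\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlled-flow filters carry out a Bayesian update by simulating a learned
diffusion. Li, Zhao, and Li bounded the total-variation error of one such update
by four terms, due to the base drift, the control, the surrogate energy, and the
time step. Their proof differentiates the optimal control along a homotopy of
energies, and it takes the discretization rate from the Malliavin-calculus
theory of Bally and Talay. We give a short self-contained proof that uses
neither. For a fixed Brownian path, the diffusion and its Euler scheme are
diffeomorphisms of the Gaussian initial point, and we compare their explicit
densities along trajectories with a common endpoint. The energy term takes one
application of the Poincar\'e inequality. The proof removes the score-variance
and Girsanov-integrability hypotheses and needs three derivatives of the drift
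instead of four.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} data assimilation, ensemble
filtering, total variation, Euler--Maruyama scheme, Poincar\'e inequality}

\section{Introduction}

A filter follows a partially observed system by correcting a forecast each time
data arrive. When the data are described by an energy $J$, the correction
replaces the forecast law $\pf$ with the analysis law
$\pa\propto\me^{-J}\pf$. The ensemble controlled-flow filter (EnCF) of Li, Zhao,
and Li \cite{LZL} samples this law by steering a diffusion that starts from a
standard Gaussian. In practice the base drift $f$ is replaced by an ensemble
estimate $\hat f$, the energy by a surrogate $E_\phi$, the optimal control by a
network $u_\theta$, and the diffusion by $N_\tau$ Euler--Maruyama steps.

The main quantitative result about this filter is the one-step error bound
\cite[Theorem~4.7]{LZL}. In notation recalled below, the output law $\hpa$
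satisfies
\begin{equation}\label{eq:source}
\TV{\hpa}{\pa}\le\norm{\hat f-f}_\hQ+\norm{u_\theta-u^\star_{E_\phi}}_\hQ
+L_{\mathrm E}\norm{\nabla E_\phi-\nabla J}_\infty+C_{\mathrm{EM}}N_\tau^{-1}.
\end{equation}
Here $L_{\mathrm E}=\frac12\sigma_{\max}\sqrt{C_PV}$, where $C_P$ is a
Poincar\'e constant and $V$ bounds the variance of a transition score. The first
two terms come from Girsanov's theorem. The work lies in the other two, and
above all in the last, which is a first-order rate for test functions that are
only bounded and measurable.

This paper makes three contributions.
\begin{enumerate}
\item \textbf{Discretization by change of variables.}
We prove the rate $N_\tau^{-1}$ by running the Euler scheme backward from the
endpoint of the diffusion. The tools are Taylor's formula, the inequalities of
Doob and Gr\"onwall, and a Jacobian determinant.
\item \textbf{Energy error at the level of terminal laws.}
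We pass through the law that the surrogate energy targets, so two optimal
controls never have to be compared. The coefficient $L_{\mathrm E}$ improves to
$\frac12\sqrt{C_P}$.
\item \textbf{Fewer hypotheses.}
Theorem~\ref{thm:main} implies \eqref{eq:source} and does not assume $V<\infty$.
This matters, because we also show that $V$ is never finite.
\end{enumerate}

The Euler--Maruyama step is not written out in \cite{LZL}, and we treat both
usual versions. The version that freezes the state needs no hypothesis beyond
those of \cite{LZL}. For the version that also freezes time, we take the drift
to be Lipschitz in time. Section~\ref{sec:disc} shows that this second version
has no such rate without some time regularity.

\section{Background and related work}

The proof of \eqref{eq:source} in \cite{LZL} compares the practical and ideal
flows on path space. It then controls $u^\star_{E_\phi}-u^\star_J$ through a
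covariance identity along an interpolation of the energies, assuming a
Poincar\'e inequality for every interpolated energy and every transport time.
For the discretization term it cites Bally and Talay \cite{BT}.

A path-space comparison of a diffusion with its Euler scheme gives only order
$1/2$ in total variation \cite{Dal}. First order is obtained in \cite{BT} by
Malliavin calculus, for a much wider class of equations than ours; see also
\cite{BCP}. For additive noise and rough drifts with a condition on the
divergence, Bencheikh and Jourdain \cite{BJ} reach first order up to a
logarithm. The result nearest to our setting is that of Mou, Flammarion,
Wainwright, and Bartlett \cite{MFWB}, who treat additive noise and a regular
initial density. They derive a Fokker--Planck equation for the interpolated
scheme, integrate by parts in a backward conditional expectation, and bound the
Fisher information of the iterates. We need none of these steps. In exchange,
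they assume one derivative fewer and have constants polynomial in the Lipschitz
bound, whereas ours are exponential.

The ingredients of our argument have precedents. The closest is the work of
Bou-Rabee and Eberle \cite{BE}, who compare exact and discretized Hamiltonian
flows in total variation by altering a Gaussian initial velocity so that the
endpoints agree. This is a one-shot coupling in the sense of \cite{RR}.
Densities of deterministic flows are compared through Jacobians along
trajectories by Xu and Campbell \cite{XC} and by Li, Wei, Chen, and Chi
\cite{LWCC}. We apply this idea to a diffusion by conditioning on its noise, and
we combine it with Milstein's classical summation of local errors \cite{MT}. Our
energy estimate is the transport--information inequality of Guillin, L\'eonard,
Wu, and Yao \cite[Theorem~3.1]{GLWY}, whose short proof we include. The
localized form of Girsanov's theorem is standard; see, for example,
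\cite{CCLLSZ}.

\section{The ensemble controlled-flow filter}

We fix one assimilation cycle, together with its observation, ensemble, and
trained networks, and drop the cycle index. Throughout,
$\TV{\mu}{\nu}=\sup_A|\mu(A)-\nu(A)|$, and $\Q_1$ is the terminal marginal of a
law $\Q$ on $C([0,1];\R^n)$. All flows start from the reference law
$\mu_0=\mathcal N(0,I_n)$ of EnCF, independently of the Brownian motion $W$.

\subsection{The optimal controlled flow}\label{sec:ideal}

The base flow $\md Z_\tau=f(Z_\tau,\tau)\md\tau+\sigma(\tau)\md W_\tau$ is a
Markov process with law $\bP$, transition densities $p_{1|\tau}$, and terminal
law $\pf$. For $F\in\{J,E_\phi\}$ and $\tau<1$, put
\[
h_F(z,\tau)=\int\me^{-F(x)}p_{1|\tau}(x\mid z)\md x,\qquad
\rho_F^{z,\tau}=\frac{\me^{-F}p_{1|\tau}(\cdot\mid z)}{h_F(z,\tau)},\qquad
u_F^\star=\sigma^2\nabla\log h_F.
\]
As in \cite[Assumption~3.2]{LZL}, the definition of the optimal control
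$u_F^\star$ presupposes that $h_F$ is finite and positive, with $h_F$ and
$\nabla h_F$ continuous for $\tau<1$.

The optimally controlled flow is the Doob transform (see \cite{DP})
\[
\md\Q^F=\frac{\me^{-F(Z_1)}}{h_F(Z_0,0)}\md\bP.
\]
Indeed, the density martingale $M_\tau=h_F(Z_\tau,\tau)/h_F(Z_0,0)$ satisfies
$\md M=M\sigma\nabla\log h_F\cdot\md W$ by It\^o's formula,\footnote{One
derivative suffices. If $h$ and $\nabla h$ are continuous, then
$h(Z_\tau,\tau)-h(Z_0,0)-\int_0^\tau\sigma\nabla h\cdot\md W$ has zero
covariation with every continuous local martingale \cite{GR}. Here it is itself
a continuous local martingale, so it vanishes.} so under $\Q^F$ the drift on
$[0,1)$ is $f+u_F^\star$ by Girsanov's theorem. By Bayes' rule, under $\Q^F$ we
have $Z_0\sim\mu_0$, and the law of $Z_1$ given the path up to time $\tau$ is
$\rho_F^{Z_\tau,\tau}$. In particular,
\begin{equation}\label{eq:mixture}
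\Q_1^F=\int\rho_F^{z,0}\,\mu_0(\md z).
\end{equation}
The base flow in \cite{LZL} is taken to be \emph{memoryless} \cite{DDKC}, which
means that $Z_0$ and $Z_1$ are independent under $\bP$. In that case
$p_{1|0}(\cdot\mid z)=\pf$ for almost every $z$, and \eqref{eq:mixture} gives
$\Q_1^J=\pa$.

\subsection{The practical flow and its discretization}

Let $\hat b=\hat f+u_\theta$, and let $\hQ$ be the law of
\begin{equation}\label{eq:practical}
\md Z_\tau=\hat b(Z_\tau,\tau)\md\tau+\sigma(\tau)\md W_\tau.
\end{equation}
Drift errors are measured in the seminorm
\[
\norm{g}_\hQ=\frac12\Bigl(\E_\hQ\int_0^1
\frac{|g(Z_\tau,\tau)|^2}{\sigma(\tau)^2}\md\tau\Bigr)^{1/2}.
\]
Write $\delta=1/N_\tau$, $\tau_j=j\delta$, and
$\Delta W_j=W_{\tau_{j+1}}-W_{\tau_j}$. The output $\hpa$ is the law of
$X_{N_\tau}$, where $X_0=Z_0$ and
\begin{equation}\label{eq:euler}
X_{j+1}=X_j+B_j(X_j)+\sigma(\tau_j)\Delta W_j.
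\end{equation}
The \emph{state-frozen} scheme takes
$B_j(x)=\int_{\tau_j}^{\tau_{j+1}}\hat b(x,\tau)\md\tau$, and the
\emph{left-point} scheme takes $B_j(x)=\delta\,\hat b(x,\tau_j)$.

\section{Theory}

We use two assumptions.

\begin{assumption}[Regularity]\label{ass:reg}
The drift $\hat b$ is measurable and $C^3$ in $z$. A constant $L\ge1$ bounds
$|\hat b(0,\tau)|$ and the operator norms of its first three spatial
derivatives. The function $\sigma$ is $L$-Lipschitz, with
$0<\sigma_{\min}\le\sigma\le\sigma_{\max}$. For the left-point scheme only, we
also require
\begin{equation}\label{eq:time}
|\hat b(z,\tau)-\hat b(z,s)|\le L(1+|z|)\,|\tau-s|.
\end{equation}
\end{assumption}

\begin{assumption}[Poincar\'e inequality]\label{ass:poincare}
The energies $J$ and $E_\phi$ are $C^1$, with
$\norm{\nabla E_\phi-\nabla J}_\infty<\infty$. For every $z$, the law
$\rho=\rho_J^{z,0}$ satisfies $\Var_\rho\varphi\le C_P\E_\rho|\nabla\varphi|^2$
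for all $\varphi\in H^1(\rho)$.
\end{assumption}

Apart from \eqref{eq:time}, Assumption~\ref{ass:reg} follows from
\cite[Assumption~4.2]{LZL}. Assumption~\ref{ass:poincare} is the Poincar\'e
hypothesis of \cite[Proposition~4.5]{LZL}, restricted to the true energy and to
$\tau=0$.

The proof bounds the three distances in the chain
\[
\hpa\quad\longleftrightarrow\quad\hQ_1\quad\longleftrightarrow\quad
\Q_1^{E_\phi}\quad\longleftrightarrow\quad\Q_1^J.
\]

\subsection{Drift and energy errors}

\begin{lemma}[Change of drift]\label{lem:drift}
Let Assumption~\ref{ass:reg} hold, and let $\Q$ be a path law under which
$Z_0\sim\mu_0$ and $\md Z_\tau=b(Z_\tau,\tau)\md\tau+\sigma(\tau)\md W_\tau$ on
$[0,1)$. Then $\TV{\hQ_1}{\Q_1}\le\norm{\hat b-b}_\hQ$.
\end{lemma}

\begin{proof}
Assume the right side is finite, and put $g=(\hat b-b)/\sigma$. Let $T_m$ be the
first time at which $\int_0^\tau|g|^2\md s\ge m$, capped at $1-1/m$. Define
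\[
\md\Q^m=\exp\Bigl(\int_0^{T_m}g\cdot\md W
-\frac12\int_0^{T_m}|g|^2\md\tau\Bigr)\md\Q.
\]
By Girsanov's theorem, $Z$ solves \eqref{eq:practical} up to $T_m$ under $\Q^m$.
Since $\hat b$ is Lipschitz in $z$, the laws $\Q^m$ and $\hQ$ agree up to $T_m$.
Pinsker's inequality now gives
\[
\TV{\Q^m}{\Q}^2\le\frac12D_{\mathrm{KL}}(\Q^m\,\|\,\Q)
=\frac14\E_\hQ\int_0^{T_m}|g|^2\md\tau\le\norm{\hat b-b}_\hQ^2.
\]
If $A$ depends only on the path up to a time $t<1$, then
$|\Q^m(A)-\hQ(A)|\le\hQ(T_m\le t)\to0$. Hence
$|\hQ(A)-\Q(A)|\le\norm{\hat b-b}_\hQ$. Such events form an algebra generating
the Borel sets of $C([0,1];\R^n)$, so the bound holds for all events.
\end{proof}

\begin{proposition}[Energy error]\label{prop:energy}
Under Assumption~\ref{ass:poincare},
\[
\TV{\Q_1^{E_\phi}}{\Q_1^J}\le\tfrac12\sqrt{C_P}\,
\norm{\nabla E_\phi-\nabla J}_\infty.
\]
\end{proposition}

\begin{proof}
Fix $z$, put $\rho=\rho_J^{z,0}$, and write $\rho_{E_\phi}^{z,0}=\varphi^2\rho$,
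where $\varphi$ is a positive multiple of $\me^{(J-E_\phi)/2}$. Then
$\E_\rho\varphi^2=1$ and $\nabla\varphi=\frac12\varphi\nabla(J-E_\phi)$, so
$\varphi\in H^1(\rho)$. By the Cauchy--Schwarz and Poincar\'e inequalities,
\begin{align*}
\TV{\varphi^2\rho}{\rho}^2=\tfrac14\bigl(\E_\rho|\varphi^2-1|\bigr)^2
&\le\tfrac14\,\E_\rho(\varphi-1)^2\;\E_\rho(\varphi+1)^2\\
&=1-(\E_\rho\varphi)^2=\Var_\rho\varphi
\le\tfrac14C_P\norm{\nabla E_\phi-\nabla J}_\infty^2.
\end{align*}
Take square roots and average over $z$ using \eqref{eq:mixture}.
\end{proof}

\subsection{Time-discretization error}\label{sec:disc}

\begin{proposition}[First-order convergence in total variation]\label{prop:disc}
Under Assumption~\ref{ass:reg}, $\TV{\hpa}{\hQ_1}\le C_{\mathrm{EM}}N_\tau^{-1}$,
where $C_{\mathrm{EM}}$ depends only on $n$, $L$, $\sigma_{\min}$, and
$\sigma_{\max}$.
\end{proposition}

\begin{proof}
Write $N=N_\tau$. Constants $C$, and those implicit in $O(\cdot)$, are
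deterministic and depend only on the listed quantities. We may assume
$L\delta\le\frac12$, since otherwise $\mathrm{TV}\le1\le2L\delta$. Let $Z$ solve
\eqref{eq:practical}, and consider first the state-frozen scheme.

\smallskip\noindent\emph{Step 1: sum the local errors.}
Define
\begin{align*}
\xi_j&=\int_{\tau_j}^{\tau_{j+1}}
\bigl[\hat b(Z_\tau,\tau)-\hat b(Z_{\tau_j},\tau)\bigr]\md\tau
+\int_{\tau_j}^{\tau_{j+1}}\bigl[\sigma(\tau)-\sigma(\tau_j)\bigr]\md W_\tau,\\
\eta_j&=\int_{\tau_j}^{\tau_{j+1}}
\bigl[\dv\hat b(Z_\tau,\tau)-\dv\hat b(Z_{\tau_j},\tau)\bigr]\md\tau,
\end{align*}
so that
\begin{equation}\label{eq:defect}
Z_{\tau_{j+1}}=Z_{\tau_j}+B_j(Z_{\tau_j})+\sigma(\tau_j)\Delta W_j+\xi_j.
\end{equation}
Let $\E_j$ denote conditional expectation given the past up to $\tau_j$. Linear
growth gives $\sup_\tau\E|Z_\tau|^4\le C$. Hence, for
$\tau\in[\tau_j,\tau_{j+1}]$, the increment $U=Z_\tau-Z_{\tau_j}$ satisfies
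$\norm{U}_{L^4}\le C\delta^{1/2}$ and $\norm{\E_jU}_{L^2}\le C\delta$. For
$g\in\{\hat b,\dv\hat b\}$, Taylor's formula reads
\[
g(Z_\tau,\tau)-g(Z_{\tau_j},\tau)=\nabla g(Z_{\tau_j},\tau)U+O(|U|^2),
\]
with $\nabla g$ bounded. The stochastic integral in $\xi_j$ has conditional mean
zero and $L^2$ norm at most $C\delta^{3/2}$. Thus $\zeta_j=(\xi_j,\eta_j)$
satisfies $\norm{\zeta_j}_{L^2}\le C\delta^{3/2}$ and
$\norm{\E_j\zeta_j}_{L^2}\le C\delta^2$. Apply Doob's inequality to the
martingale differences $\zeta_j-\E_j\zeta_j$, and the triangle inequality to the
terms $\E_j\zeta_j$. For $R=\max_{m\le N}|\sum_{j<m}\zeta_j|$, this gives
\begin{equation}\label{eq:R}
\norm{R}_{L^2}\le C\bigl(\sqrt N\,\delta^{3/2}+N\delta^2\bigr)\le C\delta.
\end{equation}

\smallskip\noindent\emph{Step 2: match the endpoints.}
Since $\norm{\nabla B_j}\le L\delta\le\frac12$, each map $x\mapsto x+B_j(x)$ is
a diffeomorphism of $\R^n$ with positive Jacobian determinant. So the recursion
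\eqref{eq:euler} has a unique solution $Y_0,\dots,Y_N$ that \emph{ends} at
$Y_N=Z_1$. This solution need not be adapted, but we use it only pathwise. Put
$e_j=|Z_{\tau_j}-Y_j|$. Subtracting \eqref{eq:euler} from \eqref{eq:defect} and
summing from $m$ to $N-1$ gives
\[
e_m\le2R+L\delta\sum_{j=m}^{N-1}e_j,\qquad\text{hence}\qquad
e_m\le4R+2L\delta\sum_{j=m+1}^{N-1}e_j.
\]
By the discrete Gr\"onwall inequality,
\begin{equation}\label{eq:shadow}
\max_je_j\le4\me^{2L}R.
\end{equation}

\smallskip\noindent\emph{Step 3: compare the densities.}
Condition on $W$. Then $Z_0$ still has the standard Gaussian density $\gamma$,
and $Z_\tau-\int_0^\tau\sigma\md W$ solves an ordinary differential equation
whose vector field is $C^1$ and globally Lipschitz in space. Therefore
$Z_0\mapsto Z_1$ is a diffeomorphism, with Jacobian determinant given by
Liouville's formula. By change of variables, the conditional densities $p$ of
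$Z_1$ and $q$ of $X_N$ satisfy
\[
p(Z_1)=\frac{\gamma(Z_0)}{\exp\int_0^1\dv\hat b(Z_\tau,\tau)\md\tau},\qquad
q(Z_1)=\frac{\gamma(Y_0)}{\prod_{j<N}\det\bigl(I_n+\nabla B_j(Y_j)\bigr)}.
\]
For $\norm A\le\frac12$, the logarithmic series gives
$|\log\det(I_n+A)-\Tr A|\le n\norm A^2$. Together with \eqref{eq:shadow} and the
Lipschitz continuity of $\dv\hat b$, this yields
\begin{align*}
\log\det\bigl(I_n+\nabla B_j(Y_j)\bigr)
&=\int_{\tau_j}^{\tau_{j+1}}\dv\hat b(Y_j,\tau)\md\tau+O(\delta^2)\\
&=\int_{\tau_j}^{\tau_{j+1}}\dv\hat b(Z_\tau,\tau)\md\tau-\eta_j
+O(\delta R+\delta^2).
\end{align*}
Summing over $j$, and using $|\sum_j\eta_j|\le R$ and \eqref{eq:shadow}, we find
\[
\Bigl|\log\frac{p(Z_1)}{q(Z_1)}\Bigr|
\le\tfrac12\bigl||Y_0|^2-|Z_0|^2\bigr|+C(R+\delta)
\le C\bigl(|Z_0|R+R^2+R+\delta\bigr).
\]
Convexity of total variation and the inequality $(1-t)_+\le|\log t|$ now give
\[
\TV{\hpa}{\hQ_1}\le\E\int\Bigl(1-\frac qp\Bigr)_+p\md x
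\le\E\Bigl|\log\frac{p(Z_1)}{q(Z_1)}\Bigr|\le C\delta,
\]
where the last step uses \eqref{eq:R} and the Cauchy--Schwarz inequality.

\smallskip
Finally, the left-point scheme for $\hat b$ is the state-frozen scheme for the
drift $b^\delta(z,\tau)=\hat b(z,\delta\lfloor\tau/\delta\rfloor)$, which has
the same spatial bounds. By Lemma~\ref{lem:drift} and \eqref{eq:time}, the
terminal laws of the two diffusions differ by at most
$\norm{\hat b-b^\delta}_\hQ\le C\delta$.
\end{proof}

Condition \eqref{eq:time} cannot simply be dropped for the left-point scheme.
Take $n=1$, $\sigma=1$, and $\hat b(z,\tau)=\cos(2\pi N_\tau\tau)$. The bounds
in \cite[Assumption~4.2]{LZL} then hold uniformly in $N_\tau$, yet
$\hQ_1=\mathcal N(0,2)$ and $\hpa=\mathcal N(1,2)$.

\subsection{The one-step error bound}

\begin{theorem}[One-step filtering error]\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:poincare},
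\[
\TV{\hpa}{\Q_1^J}\le\norm{\hat f-f}_\hQ+\norm{u_\theta-u^\star_{E_\phi}}_\hQ
+\tfrac12\sqrt{C_P}\,\norm{\nabla E_\phi-\nabla J}_\infty
+C_{\mathrm{EM}}N_\tau^{-1}.
\]
For a memoryless base flow, the left side equals $\TV{\hpa}{\pa}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:drift}, with $\Q=\Q^{E_\phi}$ and $b=f+u^\star_{E_\phi}$, bounds
$\TV{\hQ_1}{\Q_1^{E_\phi}}$ by the first two terms. Add the bounds of
Propositions~\ref{prop:energy} and~\ref{prop:disc}. The last assertion was shown
after \eqref{eq:mixture}.
\end{proof}

Theorem~\ref{thm:main} contains \eqref{eq:source}, because
$\frac12\sqrt{C_P}\le L_{\mathrm E}$ whenever $\sigma_{\max}^2V\ge1$, and
Proposition~\ref{prop:V} shows that in fact $V=\infty$. That proposition serves
only to compare the two statements and is not part of the proof above.

\section{Discussion}

The proof draws its regularity from the Gaussian initial law, so it needs no
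smoothing estimate for a transition kernel. The backward Euler trajectory causes
no difficulty, because the only martingale estimate, \eqref{eq:R}, is made along
the adapted diffusion. Steps 1--3 never use the lower bound on $\sigma$, so they
also cover deterministic flows.

There is a reason to state Theorem~\ref{thm:main} for $\Q_1^J$. If $\sigma$ is
bounded and $f$ has linear growth uniformly in time, then Gr\"onwall's
inequality, run backward, gives
$|Z_0|\le C(1+|Z_1|+\sup_\tau|\int_0^\tau\sigma\md W|)$ under $\bP$. Since $Z_0$
is unbounded and independent of $W$, such a base flow cannot be exactly
memoryless. Theorem~\ref{thm:main} still applies to it, and adding
$\TV{\Q_1^J}{\pa}$ bounds the distance to $\pa$. For example,
Assumption~\ref{ass:poincare} holds for an Ornstein--Uhlenbeck base flow, a
convex quadratic $J$, and any $C^1$ surrogate with $E_\phi-J$ Lipschitz, because
$\rho_J^{z,0}$ is then Gaussian with covariance independent of $z$.

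We leave the two companion results of \cite{LZL} unchanged. Ideal exactness
combines the Doob transform of Section~\ref{sec:ideal} with the identification
of the adjoint-matching fixed point in \cite{DDKC,DH}, which we neither use nor
reprove. The multi-step bound sums one-step errors by a telescoping argument in
the manner of \cite{LO}. Since Theorem~\ref{thm:main} makes no use of where
$\pf$ came from, it can be inserted there at every cycle where its hypotheses
hold.

\begin{thebibliography}{99}\small

\bibitem{BCP} V.~Bally, L.~Caramellino, and G.~Poly, \emph{Regularization lemmas
and convergence in total variation}, arXiv:1907.12328.

\bibitem{BT} V.~Bally and D.~Talay, \emph{The law of the Euler scheme for
stochastic differential equations. I. Convergence rate of the distribution
function}, Probab. Theory Related Fields, 104 (1996), pp.~43--60.

\bibitem{BJ} O.~Bencheikh and B.~Jourdain, \emph{Convergence in total variation
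of the Euler--Maruyama scheme applied to diffusion processes with measurable
drift coefficient and additive noise}, arXiv:2005.09354.

\bibitem{BE} N.~Bou-Rabee and A.~Eberle, \emph{Mixing time guarantees for
unadjusted Hamiltonian Monte Carlo}, Bernoulli, 29 (2023); arXiv:2105.00887.

\bibitem{CCLLSZ} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang,
\emph{Sampling is as easy as learning the score: theory for diffusion models
with minimal data assumptions}, ICLR, 2023.

\bibitem{DP} P.~Dai~Pra, \emph{A stochastic control approach to reciprocal
diffusion processes}, Appl. Math. Optim., 23 (1991), pp.~313--329.

\bibitem{Dal} A.~S. Dalalyan, \emph{Theoretical guarantees for approximate
sampling from smooth and log-concave densities}, J. R. Stat. Soc. Ser. B, 79
(2017), pp.~651--676.

\bibitem{DDKC} C.~Domingo-Enrich, M.~Drozdzal, B.~Karrer, and R.~T.~Q. Chen,
\emph{Adjoint matching: fine-tuning flow and diffusion generative models with
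memoryless stochastic optimal control}, ICLR, 2025.

\bibitem{DH} C.~Domingo-Enrich and J.~Han, \emph{Adjoint matching through the
lens of the stochastic maximum principle in optimal control}, arXiv:2604.08580.

\bibitem{GR} F.~Gozzi and F.~Russo, \emph{Weak Dirichlet processes with a
stochastic control perspective}, Stochastic Process. Appl., 116 (2006),
pp.~1563--1583.

\bibitem{GLWY} A.~Guillin, C.~L\'eonard, L.~Wu, and N.~Yao,
\emph{Transportation-information inequalities for Markov processes}, Probab.
Theory Related Fields, 144 (2009), pp.~669--695; arXiv:0706.4193.

\bibitem{LO} F.~Le~Gland and N.~Oudjane, \emph{Stability and uniform
approximation of nonlinear filters using the Hilbert metric and application to
particle filters}, Ann. Appl. Probab., 14 (2004), pp.~144--187.

\bibitem{LWCC} G.~Li, Y.~Wei, Y.~Chen, and Y.~Chi, \emph{Towards faster
non-asymptotic convergence for diffusion-based generative models},
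arXiv:2306.09251.

\bibitem{LZL} Z.~Li, Y.~Zhao, and M.~Li, \emph{Ensemble controlled-flow
filtering for implicit data assimilation}, arXiv:2607.12975, 2026.

\bibitem{MT} G.~N. Milstein and M.~V. Tretyakov, \emph{Stochastic Numerics for
Mathematical Physics}, Springer, 2004.

\bibitem{MFWB} W.~Mou, N.~Flammarion, M.~J. Wainwright, and P.~L. Bartlett,
\emph{Improved bounds for discretization of Langevin diffusions: near-optimal
rates without convexity}, Bernoulli, 28 (2022); arXiv:1907.11331.

\bibitem{RR} G.~O. Roberts and J.~S. Rosenthal, \emph{One-shot coupling for
certain stochastic recursive sequences}, Stochastic Process. Appl., 99 (2002),
pp.~195--208.

\bibitem{XC} Z.~Xu and T.~Campbell, \emph{Embracing the chaos: analysis and
diagnosis of numerical instability in variational flows}, NeurIPS, 2023;
arXiv:2307.06957.

\end{thebibliography}

\appendix
\section{Deferred proof}

\subsection{The score-variance constant}

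Let $s^{z,\tau}=\nabla_z\log p_{1|\tau}(\cdot\mid z)$. The constant $V$ of
\cite[Proposition~4.5]{LZL} is the supremum of
$\Tr\Var_{\rho_F^{z,\tau}}s^{z,\tau}$ over all $z$, all $\tau<1$, and all
energies $F$ on the segment from $E_\phi$ to $J$. We work in the setting in
which it is used in \cite[Appendix~A.2]{LZL}: the kernel is $C^1$ in $z$, and
$h_J$ may be differentiated under the integral sign.

\begin{proposition}\label{prop:V}
In this setting, $V=\infty$.
\end{proposition}

\begin{proof}
Suppose $V<\infty$, and abbreviate $\rho=\rho_J^{z,\tau}$ and $s=s^{z,\tau}$.
Since $\nabla\log h_J=\E_\rho s$, we have $\nabla_z\rho=(s-\E_\rho s)\rho$, and
hence $\int|\nabla_z\rho|\md x\le\sqrt V$. Integrating along segments shows that
$z\mapsto\rho_J^{z,\tau}(A)$ is $\sqrt V$-Lipschitz for every Borel set $A$ and
every $\tau<1$.

Under $\Q^J$, the quantity $\rho_J^{Z_\tau,\tau}(A)$ is the conditional
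probability of $\{Z_1\in A\}$ given the path up to $\tau$. By martingale
convergence and continuity of paths, it tends almost surely to
$\mathbf 1_A(Z_1)$ along $\tau=1-1/m$. Two independent samples $Z,Z'$ from
$\Q^J$ therefore satisfy
\[
|\mathbf 1_A(Z_1)-\mathbf 1_A(Z_1')|\le\sqrt V\,|Z_1-Z_1'|
\]
almost surely, simultaneously for all boxes $A$ with rational corners. These
boxes separate points, so almost surely either $Z_1=Z_1'$ or
$\sqrt V\,|Z_1-Z_1'|\ge1$. But $\Q_1^J$ has a density by \eqref{eq:mixture}, so
the event $0<|Z_1-Z_1'|<\varepsilon$ has positive probability for every
$\varepsilon>0$. This is a contradiction.
\end{proof}

\end{document}
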